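\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}

\title{How many evaluations per sample are needed for gradient-free optimization of derivatives?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a strongly convex partial derivative $f=\partial_1^kg$, $k\ge1$, from noisy values of a function $g$ on $\R^d$ with H\"older regularity $\beta+k$, $\beta\ge2$. The learner receives $N$ independent samples in sequence and evaluates each at $m$ points of its choice. The noise in a sample is a centered random function whose derivatives up to a fixed order, at least $2k+2$, have operator norms bounded in mean square. Let $m$ be fixed, let the regularity constants be large enough relative to the strong convexity parameter, and let $N$ be large enough in terms of $d$. We prove that the minimax error decays as $1/N$ if and only if $m\ge k+2$, and that it is then of exact order $d^{\kappa}/N$. The exponent $\kappa$ equals $2$ for $m=k+2$ and $1$ for $m\ge2k+2$. Strictly between these thresholds it equals $(2k+1)/(m-1)$ for even $m$ and $(2k+3)/m$ for odd $m$. For $m\le k+1$ we find the exact exponent of $N$, and also that of $d$ when $m$ is odd or $m=2$.
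\end{abstract}

\section{Introduction}

In simulation-based optimization, one can often rerun a program at several inputs with the same random seed. Much of the error then cancels in finite differences. When the observed function is itself the convex objective, the value of this device is well understood. Two evaluations per seed give the accuracy of stochastic gradient methods with about $d$ times as many samples, and a larger fixed number of evaluations improves only the constants \cite{ADX,DJWW,Sh17}.

Akhavan, Louati and Tsybakov \cite{ALT} introduced an indirect problem, in which one observes $g$ and minimizes its $k$-th partial derivative. With one noisy value per query, they proved the upper bound $d^{(2\beta+k-1)/(\beta+k)}N^{-(\beta-1)/(\beta+k)}$ and showed that the exponent of $N$ is optimal. The rate is slow because numerical differentiation amplifies the noise. Shared randomness acts on exactly this effect, so it is natural to ask how far it can improve the rate.

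We show that the single threshold of two evaluations splits in two. The rate $1/N$ requires $k+2$ evaluations per sample, and linear dependence on the dimension requires $2k+2$. In between, each added evaluation lowers the exponent of $d$, and the optimal exponents are fractions. For example, to minimize a second derivative with four, five or six evaluations per sample, the optimal errors for large $N$ are
\[
d^2/N,\qquad d^{7/5}/N,\qquad d/N .
\]

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a multilinear form. Throughout, $d\ge2$, $k\ge1$ and $\beta\ge2$. A point of $\R^d$ is written $x=(t,w)$ with $t\in\R$, and $e_1$ is the unit vector of the $t$-axis. The set $\Theta\subset\R^d$ is compact and convex, and lies between the balls of radii $R_0>0$ and $R$ centered at the origin. The set of points within distance $1$ of $\Theta$ is $\Theta^+$.

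We use the function class of \cite{ALT}, denoted here by $\mathcal F'$. It consists of all $g:\R^d\to\R$ such that, with $f=\partial_1^kg$,
\begin{enumerate}
\item[(a)] $g$ belongs to the H\"older class $\mathcal F_{\beta+k}(L)$ of Section~\ref{sec:prel};
\item[(b)] $f$ is $\alpha$-strongly convex on $\Theta$, and its minimizer $x^\star$ is interior to $\Theta$;
\item[(c)] on $\Theta$, the gradient $\nabla f$ is $L_f$-Lipschitz and bounded by $G$;
\item[(d)] on $\Theta^+$, the gradient $\nabla g$ is $\bar L$-Lipschitz and bounded by $G_g$.
\end{enumerate}
The number of evaluations per sample is $m$, and we set
\[
p:=\lfloor m/2\rfloor,\qquad m':=2(m-p)-1 .
\]
Thus $m'$ is the largest odd integer not exceeding $m$. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $m$ and on the parameters of the model. They never depend on $d$ or $N$.

\paragraph{Contributions.}
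Our results concern the smooth noise model of Section~\ref{sec:problem}. The lower bounds assume that $L,L_f,G,G_g,\bar L$ exceed a fixed multiple of $\alpha$.
\begin{itemize}
\item \textbf{A multiscale gradient estimator.} We split a finite difference formula into pieces with at most $m$ points and evaluate the pieces on different samples. Theorem~\ref{thm:upper} bounds the resulting optimization error for all $m$, $d$ and $N$.

\item \textbf{Matching lower bounds for every $m\ge k+2$.} Theorem~\ref{thm:lower} shows that no sequential algorithm improves the exponent of $d$. It applies for $N\ge d^{\beta+k+2}$, except when $m=k+2$ is even. In that case the rate $d^2/N$ takes over only at a sample size that is superpolynomial in $d$.

\item \textbf{Fewer evaluations.} For $m\le k+1$ the optimal exponent of $N$ is $(\beta-1)/(\beta+k+1-m)$. For $N\ge d^{\beta+k+2}$ our bounds also match in $d$ if $m$ is odd or $m=2$. Otherwise they differ by a factor of order at most $d^{1/3}$.
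\end{itemize}

Section~\ref{sec:problem} defines the model and Section~\ref{sec:related} reviews earlier work. The estimator is built in Section~\ref{sec:prel}. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Problem setting}\label{sec:problem}

\noindent\textit{Multi-point oracle.}
Fix $\sigma>0$ and an integer $q\ge2k+2$. A random function $\xi:\R^d\to\R$ with $C^q$ paths is \emph{admissible} if
\begin{equation}\label{eq:noise}
\E\,\xi(x)=0\ \text{ for all }x,\qquad
\E\Bigl[\max_{0\le i\le q}\ \sup_x\|D^i\xi(x)\|^2\Bigr]\le\sigma^2 .
\end{equation}
Let $\xi_1,\dots,\xi_N$ be independent copies of an admissible $\xi$. In round $i$ the learner selects points $z_{i,1},\dots,z_{i,m}\in\R^d$ and observes
\[
y_{i,l}=g(z_{i,l})+\xi_i(z_{i,l}),\qquad l=1,\dots,m .
\]
For $m=1$ this is the oracle of \cite{ALT} with conditionally centered noise.

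\begin{definition}[Sequential algorithm]
A sequential algorithm chooses the $m$ points of each round as a measurable function of the data from earlier rounds and of a random seed independent of the noise. After $N$ rounds it returns a point $\hat x_N\in\Theta$.
\end{definition}

\noindent\textit{Performance criterion.}
The minimax optimization error is
\[
\Risk_m(N,d):=\inf_{\text{algorithms}}\ \sup_{g\in\mathcal F'}\ \sup_{\xi\text{ admissible}}\E\bigl[f(\hat x_N)-f(x^\star)\bigr].
\]
Since $m$ is fixed, counting evaluations instead of samples changes only the constants.

\section{Related work}\label{sec:related}

For direct observations ($k=0$) with one value per sample, the rate $N^{-(\beta-1)/\beta}$ is due to Polyak and Tsybakov \cite{PT}. Shamir \cite{Sh13} showed that the sample size must grow as $d^2$ when $\beta=2$. For general $\beta$, the upper bound $(d^2/N)^{(\beta-1)/\beta}$ of \cite{ACPT} was recently matched by Zhang et al.\ \cite{Zhang} and by Loginov et al.\ \cite{Loginov}. For derivatives, the closest work is \cite{ALT}. Paquier et al.\ \cite{Paquier} treat the same target without convexity. Neither of these two papers exploits shared randomness.

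Common random numbers have a long history in stochastic approximation; see, for example, \cite{KSN}. Multi-point feedback for $k=0$ is analyzed in \cite{ADX,DJWW,Sh17}, and \cite{DJWW} contains lower bounds for any number of points. Hessian estimators based on four and on three values appear in \cite{Spall} and \cite{BG}. We know of no earlier result that determines how the dimension exponent for higher derivatives depends on the number of evaluations per sample.

Several of our tools come from earlier work. Spherical randomization is standard \cite{FKM}, and its analysis by the Poincar\'e inequality follows \cite{ACPT}; see also \cite{Loginov}. In the lower bound, the base polynomial is taken from \cite{ALT}. Placing a hypercube of linear perturbations under one cutoff, and summing the divergences over its coordinates, follows \cite{Zhang}. Lemma~\ref{lem:hankel} is classical algebra: its first part is dual to interpolation by the hyperbolic cross \cite{Sauer}, and its second part is a standard fact on catalecticant matrices \cite{IK}. The slowly varying cutoff used for $m=k+2$ is related to the failure of sup-norm estimates for mixed derivatives \cite{dLM}. The new ingredients are the multiscale decomposition \eqref{eq:multi}, the noise \eqref{eq:hardnoise}, and the moment inequalities of Lemmas~\ref{lem:scales} and~\ref{lem:critical}.

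\section{Preliminaries}\label{sec:prel}

\subsection{H\"older class}

Let $\ell$ be the largest integer strictly below $\beta+k$, so that $\ell\ge k+1$. Let $P_x$ be the Taylor polynomial of $g$ of degree $\ell$ at $x$. The class $\mathcal F_{\beta+k}(L)$ consists of the $C^\ell$ functions with $|g(z)-P_x(z)|\le L\|z-x\|^{\beta+k}$ for all $x,z$. Such functions satisfy
\begin{equation}\label{eq:taylor}
\|\nabla g(y)-\nabla P_x(y)\|\le C\|y-x\|^{\beta+k-1}.
\end{equation}
Indeed, $|P_y-P_x|\le C\delta^{\beta+k}$ on the ball of radius $\delta=\|y-x\|$ around $y$. Markov's inequality for polynomials, applied on each line through $y$, gives \eqref{eq:taylor}.

\subsection{Stencils and the gradient estimator}

We write $\mu(\phi)=\int\phi\,d\mu$. A \emph{stencil} is a finitely supported signed measure on $[-\frac12,\frac12]^2$. It acts on a function $\phi$ on $\R^d$ through the planar section
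\[
\phi_{x,u}(t,s):=\phi(x+te_1+su).
\]
Let $U$ be uniform on the unit sphere of $\R^d$. The Poincar\'e inequality on the sphere gives, for every odd $C^1$ function $\psi$,
\begin{equation}\label{eq:poincare}
\E\,\psi(U)^2\le(d-1)^{-1}\,\E\|\nabla\psi(U)\|^2 .
\end{equation}

Fix finitely supported measures $A,B$ on $[-\frac12,\frac12]$, with $B$ odd, such that $A(P)=P^{(k)}(0)$ and $B(P)=P'(0)$ for all polynomials $P$ of degree at most $\max(\ell,2k+2)$. They exist by Lagrange interpolation. For $h,r\in(0,1]$ put
\[
A_h(\phi):=h^{-k}A(\phi(h\,\cdot)),\qquad B_r(\phi):=r^{-1}B(\phi(r\,\cdot)),\qquad \Gamma_h:=A_{h/2}-A_h .
\]
We estimate $\langle\nabla f(x),u\rangle$ with a stencil $\Lambda=A_h\otimes B_\varrho$, where $\varrho\le h$. It generally has more than $m$ atoms, so we spread it over several samples.

\begin{definition}[Decomposition]
A decomposition of $\Lambda$ of \emph{length} $I$ and \emph{cost} $\Sigma$ is an identity $\Lambda=\mu_1+\dots+\mu_I$ together with positive numbers $\sigma_i$ of sum $\Sigma$. Each $\mu_i$ must be a stencil with at most $m$ atoms such that $\E\,\mu_i(\xi_{x,U})^2\le\sigma_i^2$ for all $x$ and all admissible $\xi$ independent of $U$.
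\end{definition}

Given a decomposition and a point $x$, draw one direction $U$. For each $i$, evaluate $\mu_i((g+\xi)_{x,U})$ on $n_i=\lceil I\sigma_i/\Sigma\rceil$ fresh samples and average the results. Let $Y$ be the sum of these $I$ averages, and set
\[
\tilde g(x):=d\,Y\,U .
\]
This uses at most $2I$ samples. Starting from any $x_0\in\Theta$, the algorithm makes $T=\lfloor N/(2I)\rfloor$ steps
\begin{equation}\label{eq:sgd}
x_{\tau+1}=\Pi_\Theta\bigl(x_\tau-\eta_\tau\tilde g(x_\tau)\bigr),\qquad \eta_\tau=\frac4{\alpha(\tau+\tau_0)},
\end{equation}
and returns $x_T$. Here $\Pi_\Theta$ is the Euclidean projection and $\tau_0$ is a large enough constant multiple of $d$.

\section{Main results}\label{sec:main}

The rates have the form $(d^{\kappa_m}/N)^{\gamma_m}$. For $m\ge k+2$, let $\gamma_m=1$ and
\[
\kappa_m=\begin{cases}
2,& m=k+2,\\
(2k+1)/(m-1),& k+3\le m\le2k+1,\ m\text{ even},\\
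(2k+3)/m,& k+3\le m\le2k+1,\ m\text{ odd},\\
1,& m\ge2k+2.
\end{cases}
\]
For $m\le k+1$, let
\[
\gamma_m=\frac{\beta-1}{\beta+k+1-m},\qquad
\kappa_m=\begin{cases}2,&m\text{ odd},\\ 2-1/(m-1),&m\text{ even}.\end{cases}
\]

\subsection{Upper bound}

The first lemma reduces the analysis to finding cheap decompositions, and the second supplies them.

\begin{lemma}[Bias and second moment]\label{lem:moments}
Let $g\in\mathcal F_{\beta+k}(L)$ and $0<\varrho\le h\le1$. If $\tilde g$ is built from a decomposition of $A_h\otimes B_\varrho$ of length $I$ and cost $\Sigma$, then
\[
\|\E\tilde g(x)-\nabla f(x)\|\le Ch^{\beta-1},\qquad
\E\|\tilde g(x)\|^2\le2d\|\nabla f(x)\|^2+Cdh^{2\beta-2}+\frac{d^2\Sigma^2}I .
\]
\end{lemma}

\begin{lemma}[Cost of the basic stencils]\label{lem:cost}
Let $m\le2k+2$ and $h,r\in(0,1]$. Let $F_h=\Gamma_h$; if $m\le k+1$, the choice $F_h=A_h$ is also allowed. There are decompositions with the following costs.
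\begin{enumerate}
\item[(i)] $A_h\otimes B_r$ has cost $O(d^{-1/2}h^{a-1-k})$ for each integer $1\le a\le p$.
\item[(ii)] $F_h\otimes B_r$ has cost $O(h^{m-1-k}/r)$.
\item[(iii)] If $p\ge2$ and $\varrho=2^{-j}r$ with an integer $j\ge0$, then $F_h\otimes B_\varrho$ has cost
\[
O\bigl(h^{m-1-k}/r+d^{-1/2}h^{-k}r^{2p-2}\bigr).
\]
\item[(iv)] If $m=k+2$, then $A_h\otimes B_h$ has cost $O(1)$.
\end{enumerate}
The length is $O(j+1)$ in (iii) and $O(1)$ in the other cases.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k\ge1$, $\beta\ge2$ and $m\ge1$. For all $N\ge1$ and $d\ge2$,
\[
\Risk_m(N,d)\le C\,(d^{\kappa_m}/N)^{\gamma_m}.
\]
If $m=k+2$ is even, then also $\Risk_m(N,d)\le C\,d^{2-1/(k+1)}\log^2(2N)/N$. Each bound is attained by algorithm \eqref{eq:sgd} with a suitable decomposition.
\end{theorem}

\begin{remark}[Origin of the exponents]
A sample can be used in two ways. With $m$ points on a line one takes a difference of order $m-1$, whose noise is of order $1$. With $p$ pairs of points mirrored in a random direction, the noise falls to $d^{-1/2}$, but one reaches only order $p-1$ in $t$. The pairs suffice alone when $p\ge k+1$. For smaller $p$ the optimal estimator combines both kinds of differences, and the balance between them gives the fractional exponents.
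\end{remark}

\subsection{Lower bound}

The lower bound covers all configurations of $m$ points, including those that cluster at several scales. It uses a single Gaussian noise with $C^\infty$ paths, whose law may be revealed to the learner.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge1$, $\beta\ge2$, $m\ge1$ and $d\ge2$. Assume that $L,L_f,G,G_g,\bar L\ge C_0\alpha$, where $C_0$ is a sufficiently large constant depending only on $k$ and $R$.
\begin{enumerate}
\item[(i)] If $m\ge k+3$, or $m$ is odd, or $m=2$, then for all $N\ge d^{\beta+k+2}$,
\[
\Risk_m(N,d)\ge c\,(d^{\kappa_m}/N)^{\gamma_m}.
\]
\item[(ii)] If $m$ is even and $4\le m\le k+2$, then for all $N\ge d^{\beta+k+2}$,
\[
\Risk_m(N,d)\ge c\,d^{-1/(m-1)}(d^2/N)^{\gamma_m}.
\]
\item[(iii)] If $m=k+2$, there is $N_0(d)$ such that $\Risk_m(N,d)\ge c\,d^2/N$ for all $N\ge N_0(d)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Matching rates]
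Under these assumptions, $\Risk_m(N,d)\asymp d^{\kappa_m}/N$ for every $m\ge k+2$ and all large $N$. The first values of $\kappa_m$ in this range are as follows.
\[
\begin{array}{c|cccccccc}
m&3&4&5&6&7&8&9&10\\\hline
k=1&2&1&1&1&1&1&1&1\\
k=2&&2&7/5&1&1&1&1&1\\
k=3&&&2&7/5&9/7&1&1&1\\
k=4&&&&2&11/7&9/7&11/9&1
\end{array}
\]
They depend neither on $\beta$ nor on $q$. Thus no further fixed order of smoothness, of the function or of the noise, can replace a missing evaluation.
\end{remark}

\begin{remark}[The even case $m=k+2$]
Here the minimax error for $N\ge d^{\beta+k+2}$ is $d^{2-1/(k+1)}/N$ up to a factor $\log^2(2N)$, yet it is eventually of order $d^2/N$. Comparing the two theorems gives $\log(2N_0(d))\ge c\,d^{1/(2k+2)}$. Hence the threshold in (iii) cannot be made polynomial.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
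Let $\Lambda=A_h\otimes B_\varrho$. On polynomials of degree at most $\ell$ it acts as $\partial_t^k\partial_s$ at the origin. Therefore
\[
Y=\langle\nabla f(x),U\rangle+\psi(U)+\zeta,\qquad \psi(u):=\Lambda\bigl((g-P_x)_{x,u}\bigr),
\]
where $\zeta$ collects the noise. By independence of the samples, $\E[\zeta\mid U]=0$ and $\E\zeta^2\le\sum_i\sigma_i^2/n_i\le\Sigma^2/I$.

The function $\psi$ is odd because $B$ is odd. The total mass of $|\Lambda|$ is $O(h^{-k}\varrho^{-1})$, and differentiation in $u$ produces a factor $|s|\le\varrho$. By \eqref{eq:taylor}, $\|\nabla\psi\|\le Ch^{\beta-1}$ on the sphere. Then \eqref{eq:poincare} gives $\E\psi(U)^2\le Ch^{2\beta-2}/d$.

Since $\E UU^\top$ is $1/d$ times the identity, the bias equals $d\,\E[\psi(U)U]$. Its inner product with a unit vector is at most $d^{1/2}(\E\psi(U)^2)^{1/2}\le Ch^{\beta-1}$. The second claim follows from $\E\|\tilde g\|^2=d^2\E Y^2$.
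\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $[a_0,\dots,a_n]$ denote the divided difference at distinct nodes, viewed as a measure. By the Hermite--Genocchi formula, $n!\,[a_0,\dots,a_n](\phi)$ is the integral of $\phi^{(n)}$ against a probability measure on the convex hull of the nodes that does not depend on $\phi$.

\medskip\noindent\textit{Elementary stencils.}
By this formula and \eqref{eq:noise}, a divided difference at $m$ collinear points, taken with respect to arc length, has cost $O(1)$. Next consider
\begin{equation}\label{eq:pairs}
[t_1,\dots,t_a]\otimes[-s,s]\quad(a\le p),\qquad\qquad \delta_t\otimes[\pm s_1,\dots,\pm s_p].
\end{equation}
Such a stencil $\mu$ has at most $m$ atoms and is odd in its second variable, so $u\mapsto\mu(\xi_{x,u})$ is odd. Up to a factorial, this function is an average over $(t',s')$ of
\[
D^a\xi(x+t'e_1+s'u)[e_1,\dots,e_1,u]\qquad\text{or}\qquad D^{2p-1}\xi(x+t'e_1+s'u)[u,\dots,u].
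\]
Its gradient on the sphere is thus at most $C\max_{i\le2p}\sup\|D^i\xi\|$. By \eqref{eq:poincare}, the stencils \eqref{eq:pairs} have cost $O(d^{-1/2})$.

\medskip\noindent\textit{Parts (i)--(iii).}
A finitely supported measure on $\R$ that annihilates all polynomials of degree less than $n$ is a combination of divided differences of order $n$ with nodes in its support. To see this, subtract multiples of such differences until at most $n$ atoms remain; the remainder must then vanish. In the same way, an odd measure that annihilates degrees less than $2a-1$ is a combination of differences $[\pm s_1,\dots,\pm s_a]$.

Apply these facts to the fixed measures $A$, $B$, $\Gamma_1$ and $B_{1/2}-B_1$, and rescale. We obtain the following representations, each with a bounded number of bounded coefficients:
\begin{itemize}
\item $h^{k-a+1}A_h$ is a combination of differences of order $a-1$, since $a-1\le k$;
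\item $h^{k-m+1}F_h$ is a combination of differences of order $m-1$;
\item $B_r$ is a combination of differences $[-s,s]$;
\item $r^{2-2p}(B_{r/2}-B_r)$ is a combination of differences $[\pm s_1,\dots,\pm s_p]$;
\item $h^kF_h$ and $rB_r$ are combinations of Dirac masses.
\end{itemize}
Taking tensor products proves (i) and (ii). It also shows that $F_h\otimes(B_{r/2}-B_r)$ has cost $O(d^{-1/2}h^{-k}r^{2p-2})$. For (iii), write $B_\varrho=B_r+\sum_{i<j}(B_{2^{-i-1}r}-B_{2^{-i}r})$. The costs of the terms in the sum decrease geometrically because $p\ge2$.

\medskip\noindent\textit{Part (iv).}
We claim that $A\otimes B$ is a finite combination of divided differences of order $k+1$ along lines, with nodes in the square. Otherwise, by linear duality, some function $\phi$ on the square is annihilated by all these differences but not by $A\otimes B$. On every segment, $\phi$ is then a polynomial of degree at most $k$. Lagrange interpolation in each variable shows that $\phi$ is a polynomial in $(t,s)$. Restriction to lines through the origin shows that its total degree is at most $k$. But then $(A\otimes B)(\phi)=\partial_t^k\partial_s\phi(0)=0$, a contradiction. Rescaling by $h$ leaves the coefficients of the combination unchanged, which proves (iv).
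\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $m\le2k+2$, since extra evaluations can be ignored.

\medskip\noindent\textit{Error of the algorithm.}
Let $\Delta_\tau=\E\|x_\tau-x^\star\|^2$. Since $\nabla f(x^\star)=0$, on $\Theta$ we have
\[
\langle\nabla f(x),x-x^\star\rangle\ge\alpha\|x-x^\star\|^2,\qquad \|\nabla f(x)\|\le L_f\|x-x^\star\| .
\]
The projection is non-expansive, so Lemma~\ref{lem:moments} and Young's inequality give
\[
\Delta_{\tau+1}\le(1-\alpha\eta_\tau+2dL_f^2\eta_\tau^2)\Delta_\tau+C(\eta_\tau+d\eta_\tau^2)h^{2\beta-2}+\eta_\tau^2d^2\Sigma^2/I .
\]
Take $\tau_0=(2+16L_f^2/\alpha^2)d$ and put $b=\tau+\tau_0$. The coefficient of $\Delta_\tau$ is at most $1-2/b$, and hence
\[
b(b-1)\Delta_{\tau+1}\le(b-1)(b-2)\Delta_\tau+Cb\,h^{2\beta-2}+Cd^2\Sigma^2/I .
\]
Sum over $\tau<T$, and use $T+\tau_0\ge N/(2I)$ and $f(x)-f(x^\star)\le L_f\|x-x^\star\|^2/2$. This yields
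\begin{equation}\label{eq:master}
\E[f(x_T)-f(x^\star)]\lesssim h^{2\beta-2}+\frac{d^2\Sigma^2}N+\Bigl(\frac{dI}N\Bigr)^2 .
\end{equation}

Let $\kappa=\kappa_m$, or $\kappa=2-1/(k+1)$ when proving the second bound. The error never exceeds $2GR$, so we may assume $N\ge d^\kappa$. In the cases below, $I=O(1)$ if $\kappa=1$, and $I=O(\log^2(2N))$ if $\kappa>1$. In both situations $d^{2-\kappa}I^2\le N^{2/\kappa-1}I^2\lesssim N$. The last term of \eqref{eq:master} is therefore $O(d^\kappa/N)$, and it remains to bound the first two.

\medskip\noindent\textit{The cases $m=2k+2$ and $m=k+2$.}
Take $h=\varrho=1/N$. Use Lemma~\ref{lem:cost}(i) with $a=k+1$ in the first case and Lemma~\ref{lem:cost}(iv) in the second.

\medskip\noindent\textit{The case $k+3\le m\le2k+1$.}
Here $p\ge2$. Set
\[
h_0=d^{-1/m'},\qquad h_i=2^{-i}h_0,\qquad r_i=2^{-\lceil3i/2\rceil}\sqrt{h_0},\qquad J=\lceil\log_2(2N)\rceil ,
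\]
and take $h=h_J$, $\varrho=r_J$. Since $2^{-J}\le1/d\le h_0$, we have $\varrho\le h\le1/N$. Write
\begin{equation}\label{eq:multi}
A_h\otimes B_\varrho=A_{h_0}\otimes B_\varrho+\sum_{i<J}\Gamma_{h_i}\otimes B_\varrho .
\end{equation}
Apply Lemma~\ref{lem:cost}(i) with $a=p$ to the first term, and Lemma~\ref{lem:cost}(iii) with $r=r_i$ to the $i$-th term of the sum. The total length is $O(J^2)$. The choice of $h_0$ gives $h_0^{m-k-3/2}=d^{-1/2}h_0^{p-1-k}$, so
\[
\Sigma\lesssim d^{-1/2}h_0^{p-1-k}\Bigl(1+\sum_{i<J}\bigl(2^{-i(m-k-5/2)}+2^{-i(3p-3-k)}\bigr)\Bigr).
\]
Both series converge, because $m-k\ge3$ and $2p-2\ge m-3\ge k$. Hence
\[
d^2\Sigma^2\lesssim d^{1+2(k+1-p)/m'}=d^{\kappa_m}.
\]

\medskip\noindent\textit{The second bound for even $m=k+2$.}
Use \eqref{eq:multi} with the same $h_i$, $J$ and $\varrho$, but apply Lemma~\ref{lem:cost}(iii) with $r=2^{-i}\sqrt{h_0}$. Every term now has cost $O(d^{-1/2}h_0^{p-1-k})$. Thus $d^2\Sigma^2\lesssim J^2d^{2-1/(k+1)}$.

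\medskip\noindent\textit{The case $m\le k+1$.}
Take $h=\varrho=(d^{\kappa_m}/N)^{1/(2(\beta+k+1-m))}$. By \eqref{eq:master}, it suffices to achieve $d^2\Sigma^2\lesssim d^{\kappa_m}h^{2(m-2-k)}$. For odd $m$ this is Lemma~\ref{lem:cost}(ii) with $r=h$.

Let $m$ be even and put $r_*=hd^{1/(2(m-1))}$. If $m=2$ or $r_*\ge1$, Lemma~\ref{lem:cost}(i) with $a=1$ gives
\[
d^2\Sigma^2\lesssim dh^{-2k}\le dh^{-2k}r_*^{2(m-2)}=d^{\kappa_m}h^{2(m-2-k)}.
\]
Otherwise use Lemma~\ref{lem:cost}(iii), with $r$ the largest number of the form $2^jh$ not exceeding $r_*$. Both terms of the cost are then of order $d^{-1/(2(m-1))}h^{m-2-k}$, as required.
\end{proof}

\subsection{Proofs for the lower bound}

A linear statistic of one sample is a signed measure with at most $m$ atoms, which we call an \emph{$m$-point measure}. We show that such a measure cannot respond strongly to a localized perturbation unless some of its low moments are large. The noise will be built to load on those moments.

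Until the proof of the theorem we work in $\R^{1+m}$, with points $x=(t,w)$, $w\in\R^m$. Let $Q=\{|t|\le1,\ \|w\|\le1\}$. With integers $a,j\ge0$ and multi-indices $b,\nu$, define
\begin{align*}
V(\mu)&=\max_{a+j\le m-1}|\mu(t^a\|w\|^{2j})|,&
V'(\mu)&=\max_{a+2j\le m-1}|\mu(t^a\|w\|^{2j})|,\\
W(\mu)&=\max_{2a+|b|\le2p-1}|\mu(t^aw^b)|,&
M(\mu)&=\max_{|\nu|\le m-1}|\mu(x^\nu)| .
\end{align*}
An empty maximum is zero. Note that $V'\le V$ and $W\le M$.

We use Kergin interpolation in the following form \cite{Kergin,Micchelli}. For points $z_0,\dots,z_n$, not necessarily distinct, let $X_i=\sum_{l\le i}\pi_lz_l$, where $(\pi_0,\dots,\pi_i)$ is uniform on the probability simplex. For $\phi\in C^n$, the polynomial
\begin{equation}\label{eq:kergin}
\mathcal K\phi(x)=\sum_{i=0}^n\frac1{i!}\,\E\,D^i\phi(X_i)[x-z_0,\dots,x-z_{i-1}]
\end{equation}
agrees with $\phi$ at $z_0,\dots,z_n$. Consequently, if $\phi$ is smooth and $\mu$ has at most $n+1$ atoms, all in a fixed bounded set, then
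\begin{equation}\label{eq:K}
|\mu(\phi)|\le C_\phi\max_{|\nu|\le n}|\mu(x^\nu)| .
\end{equation}

The \emph{rank} of a linear functional $\lambda$ on polynomials is the rank of the bilinear form $(P,P')\mapsto\lambda(PP')$. An $m$-point measure has rank at most $m$. By \eqref{eq:K}, any sequence of $m$-point measures on $Q$ with bounded $M$ has a subsequence converging on every polynomial. The limit again has rank at most $m$, since vanishing of minors passes to the limit.

\begin{lemma}[Functionals of low rank]\label{lem:hankel}
Let $\lambda$ have rank at most $m$.
\begin{enumerate}
\item[(i)] If $x^\nu$ is the first monomial in the graded lexicographic order with $\lambda(x^\nu)\ne0$, then $\prod_i(\nu_i+1)\le m$.
\item[(ii)] Let $n=m-1\ge1$. Suppose that $\lambda$ vanishes on all monomials of degree below $n$, or on all monomials of degree above $n$. Then there are $\lambda_0\in\R$ and a unit vector $v$ such that $\lambda(P)=\lambda_0P(v)$ for all homogeneous $P$ of degree $n$.
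\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the matrix with entries $\lambda(x^{\nu'}x^{\nu-\nu''})$, indexed by $\nu',\nu''\le\nu$ componentwise. An entry vanishes when $\nu'$ precedes $\nu''$, and the diagonal entries equal $\lambda(x^\nu)$. So the matrix is invertible, and its size is $\prod_i(\nu_i+1)$.

(ii) We may assume that $\lambda$ is nonzero in degree $n$. Form the matrix of the bilinear form with row blocks of degrees $0,\dots,n$ and column blocks of degrees $n,\dots,0$. It is block triangular with $m$ nonzero diagonal blocks. Its rank is at least the sum of their ranks, so each has rank one. In particular, the linear forms $l$ with $\lambda(lP')=0$ for all homogeneous $P'$ of degree $n-1$ make up a hyperplane $\{l:l(v)=0\}$, where $\|v\|=1$. Every homogeneous $P$ of degree $n$ equals $P(v)\langle v,x\rangle^n$ plus a sum of such products $lP'$.
\end{proof}

\begin{lemma}[Moment inequality at unit scale]\label{lem:unit}
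For every smooth $\phi$ and every $m$-point measure $\mu$ on $Q$,
\[
|\mu(\phi)|\le C_\phi\bigl(V'(\mu)+W(\mu)\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:K}, it suffices to prove $M\le C(V'+W)$. If this fails, a limit of measures normalized by $M=1$ gives a functional $\lambda\ne0$ of rank at most $m$ with $V'(\lambda)=W(\lambda)=0$. Let $t^aw^b$ be the first monomial on which $\lambda$ is nonzero. Lemma~\ref{lem:hankel}(i) gives $(a+1)(|b|+1)\le m$. Since $V'(\lambda)=0$, we have $|b|\ge1$. Since $W(\lambda)=0$, we have $2a+|b|\ge2p$. Therefore
\[
2p+1\ge m\ge(a+1)(|b|+1)=(2a+|b|)+1+a(|b|-1)\ge2p+1 .
\]
Equality holds throughout. So $m=2p+1$, the number $|b|$ is even, $a=0$ and $|b|=m-1$. Thus $\lambda$ vanishes in all degrees below $m-1$, and Lemma~\ref{lem:hankel}(ii) applies with $\lambda_0\ne0$. It gives $\lambda((t^2+\|w\|^2)^p)=\lambda_0$, which contradicts $V'(\lambda)=0$.
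\end{proof}

Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. Put $\chi(t,w)=\chi_0(t^2)\chi_0(\|w\|^2)$. This function equals $1$ on $\frac12Q$ and vanishes outside $Q$. The next lemma is the main step, and it places no restriction on the location of the atoms.

\begin{lemma}[Moment inequality across scales]\label{lem:scales}
Let $h=4^{-n_1}2^{-n_2}$ and $r=2^{-n_1-n_2}$ with integers $n_1,n_2\ge0$. For every $m$-point measure $\mu$ on $\R^{1+m}$,
\[
\bigl|\mu\bigl(t^kw_1\chi(t/h,w/r)\bigr)\bigr|\le Ch^kr\Bigl(h^{-(m-1)}V(\chi\mu)+r^{-(2p-1)}W(\chi\mu)\Bigr),
\]
where $C$ does not depend on $n_1,n_2$ or $\mu$.
\end{lemma}

\begin{proof}
We zoom in by $n=n_1+n_2$ steps. Let $H_i(t,w)=(4t,2w)$ for $0\le i<n_1$, and $H_i(t,w)=(2t,2w)$ for $n_1\le i<n$. Define $m$-point measures on $Q$ by
\[
\mu_0=\chi\mu,\qquad \mu_{i+1}(\phi)=\mu_i\bigl((\chi\phi)\circ H_i\bigr).
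\]
Since $\chi=1$ on the support of $\chi\circ H_i$, the left side of the claim equals $h^kr|\mu_n(t^kw_1)|$. Put $V_0=V(\mu_0)$, $W_0=W(\mu_0)$ and
\[
K_i=4^{(m-1)n_1}2^{(m-1)(i-n_1)}V_0+2^{(2p-1)i}W_0,\qquad n_1\le i\le n .
\]
By \eqref{eq:K}, it suffices to prove $M(\mu_n)\le CK_n$.

Call step $i$ \emph{regular} if $\chi\circ H_i=1$ at every atom of $\mu_i$. A regular step only dilates the measure. An atom that makes step $i$ irregular is sent outside $\frac12Q$, so it is removed at step $i+1$ at the latest. Hence at most $2m$ steps are irregular. Moreover, if step $i\le n-2$ is irregular, then $\mu_{i+2}$ has at most $m-1$ atoms.

\medskip\noindent\textit{The first $n_1$ steps.}
A regular step multiplies $V$ by at most $4^{m-1}$ and $W$ by at most $2^{2p-1}$. At an irregular step,
\[
V(\mu_{i+1})\le CV(\mu_i),\qquad W(\mu_{i+1})\le C\bigl(V(\mu_i)+W(\mu_i)\bigr).
\]
The first inequality is \eqref{eq:K} for the image of $\mu_i$ under $(t,w)\mapsto(t,\|w\|^2)$, since $\chi$ is a smooth function of these two variables. The second is Lemma~\ref{lem:unit}. As the number of irregular steps is bounded,
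\begin{equation}\label{eq:phase1}
V(\mu_{n_1})\le C4^{(m-1)n_1}V_0,\qquad W(\mu_{n_1})\le CK_{n_1}.
\end{equation}

\medskip\noindent\textit{The last $n_2$ steps.}
Let $i_*$ be the first irregular step with $i_*\ge n_1$, or $i_*=n$ if there is none. Each step $i$ with $n_1\le i<i_*$ multiplies $V'$ by at most $2^{m-1}$ and $W$ by at most $2^{2p-1}$. So \eqref{eq:phase1} and Lemma~\ref{lem:unit} give $M(\mu_{i_*})\le CK_{i_*}$.

By \eqref{eq:K}, any single step multiplies $M$ by at most a constant. This finishes the proof if $i_*\ge n-1$. Otherwise, the measures from $\mu_{i_*+2}$ on have at most $m-1$ atoms. For them, \eqref{eq:K} bounds the integral of each fixed smooth function by the moments of degree at most $m-2$. The largest of these moments grows by at most $2^{m-2}\le2^{2p-1}$ at a regular step, and by at most a constant at an irregular one. Since $K_{i+1}\ge2^{2p-1}K_i$, we get $M(\mu_n)\le CK_n$.
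\end{proof}

For $m=k+2$ we also need a cutoff that varies slowly over many scales.

\begin{lemma}[The critical number of points]\label{lem:critical}
Let $m=k+2$. There is a constant $C$, depending only on $k$ and $\chi_0$, with the following property. For each $\eta\in(0,1]$ there is $h\in(0,\frac12]$ such that every $m$-point measure $\mu$ on $Q$ satisfies
\[
\bigl|\mu\bigl(t^kw_1\,\chi_0(\|x/h\|^\eta)\bigr)\bigr|\le C\bigl(V(\mu)+\eta M(\mu)\bigr).
\]
\end{lemma}

\begin{proof}
Let $n=k+1$, $P=t^kw_1$, $\omega_h(x)=\chi_0(\|x/h\|^\eta)$ and $\phi_h=P\omega_h$. The function $\omega_h$ is smooth, equals $1$ near $0$, and vanishes for $\|x\|\ge h$. Each derivative of $\|x\|^\eta$ carries a factor $\eta$, so $\|D^i\omega_h(x)\|\le C\eta\|x\|^{-i}$ for $1\le i\le n$. By Leibniz's rule, uniformly in $x$, $h$ and $\eta$,
\begin{equation}\label{eq:slow}
D^n\phi_h=\omega_hD^nP+O(\eta),\qquad D^i\phi_h=O(h)\quad(i<n).
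\end{equation}

Fix $\eta$. Take any $h_j\to0$ and any $m$-point measures $\mu_j$ on $Q$ with $V(\mu_j)+\eta M(\mu_j)\le1$. It suffices to bound $\limsup_j|\mu_j(\phi_{h_j})|$ by a constant independent of $\eta$ and of the sequences. We may pass to subsequences. So assume that the atoms $z_0,\dots,z_n$ of $\mu_j$, repeated if necessary, converge, and that $\mu_j\to\lambda$ on polynomials. Replace $\phi_{h_j}$ by its interpolant \eqref{eq:kergin} at these atoms. By \eqref{eq:slow}, the terms with $i<n$ tend to zero.

Suppose that some atom has a nonzero limit. Then the limit of $X_n$ is nonzero almost surely. By dominated convergence the term $i=n$ also tends to zero, and $\mu_j(\phi_{h_j})\to0$.

Suppose now that all atoms tend to $0$. Along a subsequence, $\mathcal K\phi_{h_j}\to aP+P'$, where $a\in[0,1]$ and $P'$ is homogeneous of degree $n$ with coefficients $O(\eta)$. Thus $|\lambda(P')|\le C\eta M(\lambda)\le C$. Formula \eqref{eq:kergin} also shows that $\lambda$ vanishes on monomials of degree above $n$. By Lemma~\ref{lem:hankel}(ii), in degree $n$ it is a multiple of evaluation at one point. The pointwise inequality $|t^kw_1|\le|t|^{k+1}+|t|^{k-1}\|w\|^2$ then gives
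\[
|\lambda(P)|\le|\lambda(t^{k+1})|+|\lambda(t^{k-1}\|w\|^2)|\le2V(\lambda)\le2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We return to $\R^d$ and define $\chi$ by the same formula.

\medskip\noindent\textit{Construction of the noise.}
Let the numbers $Z_{aj}$ and the entries of the tensors $Z^{(i)}\in(\R^d)^{\otimes i}$ be independent standard Gaussian variables. Set
\begin{equation}\label{eq:hardnoise}
\xi(x)=\sigma_0\chi(x)\Bigl(\sum_{a+j\le m-1}Z_{aj}\,t^a\|w\|^{2j}+\frac1{\sqrt d}\sum_{i=0}^{m-1}\langle Z^{(i)},x^{\otimes i}\rangle\Bigr).
\end{equation}
For $i\ge1$, the operator norm of $Z^{(i)}$ is at most twice its largest absolute value on $i$-tuples from a $1/(2i)$-net of the sphere. There is such a net with at most $(1+4i)^d$ points, so $\E\|Z^{(i)}\|^2\le Cd$. The derivatives of $\chi$, and those of $t^a\|w\|^{2j}$ on the support of $\chi$, have operator norms bounded independently of $d$. Hence $\xi$ is admissible for a small constant $\sigma_0>0$.

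For an $m$-point measure $\mu$ on $\R^d$, put
\[
\|\mu\|_\xi^2:=\operatorname{Var}\mu(\xi)=\sigma_0^2\sum_{a,j}\bigl|(\chi\mu)(t^a\|w\|^{2j})\bigr|^2+\frac{\sigma_0^2}d\sum_i\bigl\|(\chi\mu)(x^{\otimes i})\bigr\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. This quantity is invariant under orthogonal maps of $w$. The $w$-components of the atoms span a space of dimension at most $m$. Any orthonormal basis of that space lets us regard $\mu$ as a measure on $\R^{1+m}$, and then
\begin{equation}\label{eq:var}
V(\chi\mu)+d^{-1/2}M(\chi\mu)\le C\|\mu\|_\xi .
\end{equation}

\medskip\noindent\textit{Construction of the hypotheses.}
Let $\omega$ be a smooth compactly supported function equal to $1$ near $0$. For $\theta\in\R^{d-1}$ define $g_\theta=g_0+s_\theta$, where
\[
g_0(x)=\frac{2\alpha}{(k+2)!}t^{k+2}+\frac\alpha{k!}t^k\|w\|^2,\qquad s_\theta(x)=\frac{t^k}{k!}\langle\theta,w\rangle\,\omega(x).
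\]
We have $\partial_1^kg_0=\alpha\|x\|^2$, which is $2\alpha$-strongly convex. The Taylor remainder of $g_0$ is $g_0(z-x)$ if $\beta=2$ and zero if $\beta>2$. For a suitable $C_0(k,R)$, the function $g_0$ therefore satisfies (a), (c) and (d) with all constants halved.

Below we choose $\omega$ and numbers $\varepsilon_0,S>0$ with two properties:
\begin{enumerate}
\item[(H1)] if $\|\theta\|\le\varepsilon_0$, then $g_\theta\in\mathcal F'$, with minimizer $x^\star_\theta=(0,-\theta/(2\alpha))$;
\item[(H2)] $|\mu(s_\theta)|\le S\|\theta\|\,\|\mu\|_\xi$ for all $\theta$ and all $m$-point measures $\mu$.
\end{enumerate}

\medskip\noindent\textit{Reduction to testing.}
We claim that (H1) and (H2) imply
\begin{equation}\label{eq:assouad}
\Risk_m(N,d)\ge c\min\Bigl\{\varepsilon_0^2,\ \frac{d^2}{NS^2}\Bigr\}.
\end{equation}
For a tuple $z$ of $m$ points, let $\Omega_z$ be the covariance matrix of the noise at these points, and let $s_\theta(z)\in\R^m$ be the vector of values of $s_\theta$. Property (H2) says that $s_\theta(z)$ lies in the range of $\Omega_z$ and that
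\[
\mathcal I_z(\theta):=s_\theta(z)^\top\Omega_z^+s_\theta(z)\le S^2\|\theta\|^2 ,
\]
where $\Omega_z^+$ is the pseudoinverse. The quadratic form $\mathcal I_z$ has rank at most $m$, so its trace is at most $mS^2$. The Kullback--Leibler divergence between the observations at $z$ under $\theta$ and $\theta'$ is $\mathcal I_z(\theta-\theta')/2$.

Let $d'=d-1$ and $\varepsilon^2=\min\{\varepsilon_0^2,d'^2/(4mNS^2)\}$. Draw $\theta$ uniformly from $\{\pm\varepsilon/\sqrt{d'}\}^{d'}$, and let $\theta^l$ be $\theta$ with its $l$-th sign reversed. Fix an algorithm, and let $\mathbb P_\theta$ be the law of its seed and transcript under $g_\theta$. By the chain rule,
\[
\frac1{d'}\sum_{l=1}^{d'}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^l})=\frac{2\varepsilon^2}{d'^2}\sum_{i=1}^N\E_\theta\operatorname{tr}\mathcal I_{z_i}\le\frac12 .
\]
By Pinsker's and Jensen's inequalities, the average total variation distance between neighbors is at most $1/2$. As in Assouad's lemma \cite{Tsy}, any estimate of the signs of $\theta$ then makes at least $d'/4$ errors in expectation. Estimate these signs by those of the $w$-component of $-\hat x_N$. Each error contributes at least $\varepsilon^2/(4\alpha^2d')$ to $\|\hat x_N-x^\star_\theta\|^2$. By strong convexity, the average optimization error is at least $\varepsilon^2/(32\alpha)$. This proves \eqref{eq:assouad}.

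\medskip\noindent\textit{Verification for an anisotropic cutoff.}
Let $h,r$ be as in Lemma~\ref{lem:scales}, so that $h\le r\le\sqrt h$. Take $\omega(x)=\chi(t/h,w/r)$ and $\varepsilon_0=c_0h^\beta/r$ with a small constant $c_0$. Since $r\ge h$, for $\|\theta\|\le\varepsilon_0$ and each fixed $i$,
\[
\sup\|D^is_\theta\|\le C\|\theta\|\,r\,h^{k-i}\le Cc_0h^{\beta+k-i}.
\]
Use this with $i=\ell$ when $\|x-y\|>h$, and with $i=\ell+1$ otherwise. We get
\[
\|D^\ell s_\theta(x)-D^\ell s_\theta(y)\|\le Cc_0\|x-y\|^{\beta+k-\ell},
\]
so $s_\theta\in\mathcal F_{\beta+k}(Cc_0)$. The derivatives of order at most $k+2$ are bounded by $Cc_0$, because $\beta\ge2$. For small $c_0$, conditions (a), (c) and (d) follow, and $f_\theta=\partial_1^kg_\theta$ is $\alpha$-strongly convex.

Since $\varepsilon_0\le c_0r$, we may also assume $\|x_\theta^\star\|<\min(r/2,R_0)$. Near $x_\theta^\star$ we then have $f_\theta=\alpha\|x\|^2+\langle\theta,w\rangle$. So $x_\theta^\star$ is a stationary point interior to $\Theta$, which proves (H1).

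The value $\mu(s_\theta)$ depends only on the projection of $\theta$ onto the span of the $w$-components of the atoms. Choose the first basis vector of that span along this projection. Lemma~\ref{lem:scales} and \eqref{eq:var} then give (H2) with
\[
S=Ch^kr\bigl(h^{-(m-1)}+\sqrt d\,r^{-(2p-1)}\bigr).
\]
By \eqref{eq:assouad},
\begin{equation}\label{eq:three}
\Risk_m(N,d)\ge c\min\Bigl\{\frac{h^{2\beta}}{r^2},\ \ \frac{d^2}N\,\frac{h^{2(m-1-k)}}{r^2},\ \ \frac dN\,\frac{r^{4(p-1)}}{h^{2k}}\Bigr\}.
\end{equation}
This bound extends to all real $0<h\le r\le\sqrt h\le1$. Indeed, taking $n_1=\lfloor\log_2(r/h)\rfloor$ and $n_2=\lfloor\log_2(h/r^2)\rfloor$ changes $h$ and $r$ only by bounded factors.

\medskip\noindent\textit{Choice of $h$ and $r$.}
Let $N\ge d^{\beta+k+2}$.
\begin{itemize}
\item If $m\ge2k+2$, take $h=r=1$. The minimum in \eqref{eq:three} is $d/N$.
\item If $k+3\le m\le2k+1$, take $h=d^{-1/m'}$ and $r=\sqrt h$. The last two terms both equal $d^{1+2(k+1-p)/m'}/N=d^{\kappa_m}/N$. The first is $d^{-(2\beta-1)/m'}\ge d^{-\beta}\ge d^2/N$.
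\item If $m=2$, take $h=r=(d/N)^{1/(2(\beta+k-1))}$. The minimum is $h^{2\beta-2}=(d/N)^{\gamma_2}$.
\end{itemize}
In the remaining cases $m\le k+2$. Take $h=(d^2/N)^{1/(2(\beta+k+1-m))}$, so that $h\le d^{-1/2}$ and $h^{2\beta-2}=(d^2/N)^{\gamma_m}$.
\begin{itemize}
\item If $m$ is odd, take $r=h$. The first two terms equal $h^{2\beta-2}$, and the third equals $h^{2\beta-2}/(dh^2)\ge h^{2\beta-2}$.
\item If $m\ge4$ is even, take $r=hd^{1/(2(m-1))}$, which is at most $\sqrt h$. All three terms equal $d^{-1/(m-1)}h^{2\beta-2}$.
\end{itemize}
This proves (i) and (ii).

\medskip\noindent\textit{Proof of (iii).}
Let $\eta=d^{-1/2}$, take $h$ from Lemma~\ref{lem:critical}, and set $\omega(x)=\chi_0(\|x/h\|^\eta)$. Since $\chi\omega=\omega$, we can apply that lemma to $\chi\mu$, in the coordinates chosen above. With \eqref{eq:var}, it gives (H2) with $S$ independent of $d$. For fixed $d$, the function $s_\theta$ is smooth, compactly supported and linear in $\theta$, and $\omega=1$ near the origin. Hence (H1) holds for some $\varepsilon_0(d)>0$. Now \eqref{eq:assouad} gives the claim as soon as $N\ge d^2/(S\varepsilon_0(d))^2$.
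\end{proof}

\section{Discussion and conclusion}

For smooth noise and a fixed number of evaluations per sample, shared randomness can improve the rate of \cite{ALT} to $d/N$, and no further. Under the assumptions of Theorem~\ref{thm:lower}, the rate $1/N$ needs $k+2$ evaluations and the rate $d/N$ needs $2k+2$. The two numbers coincide when $k=0$, which explains why the intermediate exponents do not appear in direct optimization.

One case of the large-sample problem remains open. For even $m$ with $4\le m\le k+1$, which requires $k\ge3$, our bounds agree in $N$ but differ by the factor $d^{(1-\gamma_m)/(m-1)}$. For even $m=k+2$, we have not determined the exact logarithmic transition between the two regimes. It would also be interesting to let $m$ grow with $d$, and to treat noise with fewer than $2k+2$ derivatives.

\end{document}
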